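# Strong Model Collapse from the Training Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob, Feng, Subramonian and Kempe computed the high-dimensional test error of ridge regression trained on a mixture of real and synthetic data, with and without random projections. Their derivation uses operator-valued free probability. We give one elementary proof for both models. Deleting a feature gives the optimal value of the training objective. Deleting a sample shows that this value and its derivative in the ridge parameter, together with the mean of the estimator, determine the test error. No limit theorem for random matrices is assumed. The proof gives a finite-sample error bound, allows arbitrary fixed labelling functions, and corrects two misprints in the random projections formula.

## 1 Introduction

A model trained on the output of other models can lose accuracy on real data, an effect known as model collapse (Shumailov et al., 2024). Dohmatob et al. (2024), hereafter DFSK, established a strong form of this effect in regression: a fixed fraction of synthetic data leaves an error that more data does not remove. Their main result is a decomposition $E_{test}\simeq B+V+\zeta$, where $B$ and $V$ are the usual bias and variance and $\zeta$ is the cost of the synthetic labels. They state it for ridge regression (their Theorem 1) and, more generally, for ridge regression on random projections (their Theorem 2).

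Their proof expands the test error into traces involving up to two resolvents and the separate sample covariances of the two sources. It evaluates these traces using linear pencils with between 9 and 21 block rows. We show that this expansion can be avoided.

### 1.1 Main Contributions

We address two questions.

> **(Q1)** *Can the decomposition be proved from first principles, for both models at once?*
>
> **(Q2)** *What explains the form of $\zeta$?*

***Result #1: An Elementary Proof.*** We prove both theorems for general feature covariance, all aspect ratios and every ridge parameter $\lambda>0$. The only probabilistic estimates used are moment bounds for a Gaussian quadratic form and for the norm of a Gaussian matrix. The printed statement of DFSK's Theorem 2 has two misprints. We prove the corrected statement, which is the one their own appendix yields (Remark 2).

***Result #2: The Mixture Acts as One Source.*** Up to an error of order $n^{-1/4}$, the test error is that of a model trained on a single source. This source has the averaged labelling function, and the disagreement between the two original sources is added to its label noise (Theorem 3). No prior on the labelling functions and no commutativity assumption is needed.

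**Approach.** Let $f(\lambda)$ be the expected minimum of the training objective. The proof has three steps.

1. *Delete a feature.* Two scalar linear equations give $f(\lambda)$ and the mean of the estimator. Summing over features gives the fixed-point equation.
2. *Delete a sample.* The mean squared training residual is a known multiple of the prediction error on the mixture.
3. *Differentiate.* The mean squared training residual is exactly $f-\lambda f'$.

The two sources enter only through the mean and variance of a two-point distribution. The random projection changes only one scalar in step 1.

### 1.2 Related Work

Apart from DFSK, the closest results concern pooled estimators in transfer learning, fitted in the input space. Yang et al. (2020) treat under-parametrized least squares. Song et al. (2026) treat over-parametrized interpolation and ridge regression with a general shared covariance, by splitting the risk into four matrix functionals and evaluating each. Their ridgeless formula already has the two-term shape of (9) below. Their results hold with high probability and extend to non-Gaussian designs, which we do not attempt. Patil and Du (2023) analyze ridge regression with arbitrary responses by separating the best linear predictor from a residual. The interpretation in Result #2 applies that idea to a mixture. Li and Zou (2026) prove strong model collapse for stochastic gradient descent.

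For a single source, Bach (2023) handles random projections by applying one- and two-resolvent deterministic equivalents twice, first to the data and then to the projection. Defilippis et al. (2024) give a non-asymptotic two-stage analysis for random features. Our proof needs neither two-resolvent equivalents nor a second stage.

Each of our tools is classical. Rank-one deletion is a standard route to the Marchenko–Pastur equation (Silverstein and Bai, 1995). Deleting both a sample and a feature is the method of El Karoui et al. (2013) and of cavity calculations (Rocks and Mehta, 2022; Clark and Sompolinsky, 2024). Step 2 is generalized cross-validation, and we use the leave-one-out identity of Craven and Wahba (1979). Its high-dimensional accuracy is studied by Adlam and Pennington (2020), Jacot et al. (2020), Hastie et al. (2022) and Wei et al. (2022), among others. Differentiation in $\lambda$ appears in Dobriban and Wager (2018). Our contribution is to combine these tools into a short, complete proof for the mixed-data problem, using cross-validation to derive the risk formula.

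## 2 Theoretical Setup

### 2.1 Data Distributions

There are $n=n_1+n_2$ independent samples. Sample $i$ comes from source $k(i)\in\{1,2\}$, and

$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^\top w_{k(i)}+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma_{k(i)}^2),$$

with $\epsilon_i$ independent of $x_i$. The $d\times d$ matrix $\Sigma$ is positive definite. Source 1 supplies $n_1$ real samples and source 2 supplies $n_2$ synthetic ones. Write $\|w\|_\Sigma^2=w^\top\Sigma w$ and

$$p_k=n_k/n,\qquad \delta=w_2-w_1,\qquad \sigma^2=p_1\sigma_1^2+p_2\sigma_2^2 .$$

In Theorems 1 and 2, the vectors $w_1\sim N(0,\Gamma)$ and $\delta\sim N(0,\Delta)$ are drawn independently beforehand. In Theorem 3 they are fixed.

### 2.2 Models and Performance Measure

Both models predict $x\mapsto x^\top\widehat w$, where

$$\widehat w=S\widehat v,\qquad \widehat v=\arg\min_v\ \frac1n\sum_{i=1}^n(x_i^\top Sv-y_i)^2+\lambda\|v\|^2,\qquad\lambda>0. \tag{1}$$

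**Classical Linear Model (CL).** Here $S=I_d$.

**Random Projections Model (RP).** Here $S$ is an independent $d\times m$ matrix with iid $N(0,1/d)$ entries.

The test error on real data is $E_{test}=\mathbb E\|\widehat w-w_1\|_\Sigma^2$. Put $\phi=d/n$, $\gamma=m/d$, $\psi=m/n$ and $L=1+\|\Sigma\|/\lambda$. Matrix norms are operator norms.

> *(Proportionate Scaling Limit)* As $n\to\infty$, the ratio $\phi$ and, for RP, the ratio $\gamma$ converge in $(0,\infty)$, the fraction $p_2$ converges in $(0,1)$, and $L=n^{o(1)}$. We write $a\simeq b$ if
> $$a-b=o(1)\cdot\big(\sigma_1^2+\sigma_2^2+\operatorname{tr}\Gamma\Sigma+\operatorname{tr}\Delta\Sigma\big).$$

**Remark 1.** DFSK leave their spectral regularity assumption implicit. For fixed $\lambda$, the condition $L=n^{o(1)}$ covers the usual assumption that $\|\Sigma\|$ is bounded. It also holds whenever each moment $d^{-1}\operatorname{tr}\Sigma^k$ is bounded, as in free probability, because $\|\Sigma\|^k\le\operatorname{tr}\Sigma^k$.

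Some such condition is necessary. Take CL with $d=n-2$, $\Sigma=sI$, unit noise and $\Gamma=\Delta=0$, and let $s\to\infty$. The test error tends to the least-squares value $d/(n-d-1)=d$, whereas the formula of Theorem 1 tends to $d/2$.

## 3 The Bias-Variance Decomposition and the Origin of the Extra Term

### 3.1 Classical Linear Models

Let $\operatorname{df}_k(t)=\operatorname{tr}\Sigma^k(\Sigma+tI)^{-k}$, and define $\kappa>0$ and $u$ by

$$\kappa-\lambda=\kappa\operatorname{df}_1(\kappa)/n,\qquad u=\frac{\operatorname{df}_2(\kappa)/n}{1-\operatorname{df}_2(\kappa)/n}. \tag{2}$$

**Theorem 1** (DFSK, Theorem 1). *For CL in the proportionate scaling limit, $E_{test}\simeq B+V+\zeta$, where $T=\Sigma+\kappa I$ and*

$$
\begin{aligned}
B&=\frac{\kappa^2\operatorname{tr}\Gamma\Sigma T^{-2}}{1-\operatorname{df}_2(\kappa)/n},\qquad V=\sigma^2u,\\
\zeta&=p_2^2(1+p_1u)\operatorname{tr}\Delta\Sigma^3T^{-2}+p_2u\operatorname{tr}\Delta\Sigma(p_1\Sigma+\kappa I)^2T^{-2}.
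\end{aligned}
$$

### 3.2 Random Projections Model

Write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$ and $K=\gamma\tau e\Sigma+\lambda I$. DFSK define positive scalars $e,\tau,u,\omega$ by

$$
\begin{aligned}
1/e&=1+\psi\tau\,\overline{\operatorname{tr}}\,\Sigma K^{-1},&
u&=\psi e^2\,\overline{\operatorname{tr}}\,\Sigma\big(\gamma\tau^2(1+u)\Sigma+\omega I\big)K^{-2},\\
1/\tau&=1+e\,\overline{\operatorname{tr}}\,\Sigma K^{-1},&
\omega&=\tau^2\,\overline{\operatorname{tr}}\,\big(\gamma\omega e^2\Sigma^2+\lambda^2(1+u)\Sigma\big)K^{-2}.
\end{aligned}
$$

They set $\theta=\lambda/(\gamma\tau e)$ and $\omega'=\omega/(\gamma\tau^2)$. Let $T=\Sigma+\theta I$ and $I_{a,b}=\overline{\operatorname{tr}}\,\Sigma^aT^{-b}$. Substituting $K=\gamma\tau eT$ turns the four equations into

$$e=1-\phi I_{1,1},\qquad \gamma\tau=\gamma-I_{1,1}, \tag{3}$$

$$u=\phi I_{2,2}(1+u)+\phi I_{1,2}\,\omega',\qquad (\gamma-I_{2,2})\,\omega'=\theta^2I_{1,2}(1+u). \tag{4}$$

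**Theorem 2** (DFSK, Theorem 2, with misprints corrected). *For RP in the proportionate scaling limit, $E_{test}\simeq B+V+\zeta$, where*

$$B=(1+u)\theta^2\operatorname{tr}\Gamma\Sigma T^{-2}+\omega'\operatorname{tr}\Gamma\Sigma^2T^{-2}, \tag{5}$$

$$V=\frac{\sigma^2}{ne}\Big(\operatorname{tr}\Sigma^2T^{-2}+(\omega'-\theta u)\operatorname{tr}\Sigma T^{-2}\Big)=\sigma^2u, \tag{6}$$

$$\zeta=p_2^2(1+p_1u)\operatorname{tr}\Delta\Sigma^3T^{-2}+p_2^2\,\omega'\operatorname{tr}\Delta\Sigma^2T^{-2}+p_2u\operatorname{tr}\Delta\Sigma(p_1\Sigma+\theta I)^2T^{-2}. \tag{7}$$

**Remark 2.** The October 2024 statement omits the factor $1/n$ in (6) and has $p_2\omega'$ in place of $p_2^2\omega'$ in (7). It is false as printed, since neither discrepancy vanishes for $\Sigma=I$, $\Delta=I/d$ and $\sigma>0$. Both missing factors appear in DFSK's calculations. See the expression for $V_k$ in their Appendix D.2, and their Proposition 3 with the matrix $C_2$ of Appendix F.1.

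### 3.3 A Common Finite-Sample Statement

For CL, put $\theta=\kappa$ and $\omega'=0$. For both models, define

$$\bar w=p_1w_1+p_2w_2,\qquad \bar\sigma^2=\sigma^2+p_1p_2\|\delta\|_\Sigma^2,\qquad \mu=\Sigma T^{-1}\bar w .$$

**Theorem 3.** *Fix $w_1,w_2\in\mathbb R^d$, and let $R^2=\sigma_1^2+\sigma_2^2+\|w_1\|_\Sigma^2+\|w_2\|_\Sigma^2$. Suppose that $\phi$ and, for RP, $\gamma$ lie in $[1/c,c]$. Put*

$$\mathcal E=\|\mu-w_1\|_\Sigma^2+u\bar\sigma^2+\bar w^\top\big(u\theta^2\Sigma+\omega'\Sigma^2\big)T^{-2}\bar w. \tag{8}$$

*There is a constant $C$, depending only on $c$, such that for both models*

$$\big|\,\mathbb E\|\widehat w-w_1\|_\Sigma^2-\mathcal E\,\big|\le CL^CR^2\,n^{-1/4}.$$

The appendix proves Theorem 3. Theorems 1 and 2 follow by averaging over $w_1$ and $\delta$.

**Strong Model Collapse.** This averaging produces the extra term in the form

$$\zeta=p_2^2\operatorname{tr}\Delta\Sigma\big(\Sigma^2+\omega'\Sigma+u\theta^2I\big)T^{-2}+p_1p_2\,u\operatorname{tr}\Delta\Sigma. \tag{9}$$

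The first summand arises because the model learns $\bar w=w_1+p_2\delta$ instead of $w_1$. The second is ordinary variance, caused by the added noise $\bar\sigma^2-\sigma^2$.

For example, take CL with $\Sigma=I$ and $\phi<1$, and let $\lambda\to0^+$ in the formula. Then $\theta\to0$ and $u\to\phi/(1-\phi)$, so

$$\zeta\to\Big(p_2^2+p_1p_2\frac{\phi}{1-\phi}\Big)\operatorname{tr}\Delta .$$

As $\phi\to0$ the added noise averages out, while the error $p_2^2\operatorname{tr}\Delta$ remains.

## 4 Discussion

The proof uses the common feature covariance to give all samples asymptotically the same leverage, whichever source they come from. This is why one scalar relates training and test error. Theorems 1 and 2 of DFSK make the same assumption. Their auxiliary formulae for unequal covariances, used in their study of weighted mixing, involve one leverage per source and are not treated here. We make no claim that the rate $n^{-1/4}$ is optimal.

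# Appendix

## A Preliminaries

### A.1 Conventions and Gaussian Estimates

Until Section C.2, the vectors $w_1,w_2$ are fixed. We make three normalizations.

- By rotating coordinates, take $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. Both models are rotation equivariant in law.
- By rescaling the labels, take $R=1$. The case $R=0$ is trivial.
- The substitution $(\Sigma,\lambda,w_k)\mapsto(\Sigma/\lambda,1,\sqrt\lambda\,w_k)$ divides $\theta$ and $\omega'$ by $\lambda$. It preserves $u$, $L$, $R$, $\mathcal E$ and the test error. So it suffices to prove Theorem 3 at $\lambda=1$, with $\|\Sigma\|\le L$.

In order to differentiate, we keep $\Sigma$ and $L$ fixed and let $\lambda$ range over $[1,2]$. A dot denotes $\partial/\partial\lambda$.

For a random scalar or vector $\xi$, write $\xi=O(\varepsilon)$ if, for every $q\ge1$,

$$(\mathbb E\|\xi\|^q)^{1/q}\le CL^C\varepsilon\qquad\text{with } C=C(q,c).$$

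Such bounds are uniform in $\lambda$ and in all indices. They can be multiplied by Hölder's inequality and averaged by Minkowski's inequality. Write $\xi\approx\xi'$ if $\xi-\xi'=O(n^{-1/2})$.

We use two standard estimates.

**(G1)** Let $k\in\{n,m\}$, and let $\xi\sim N(0,I_k/k)$ be independent of $(M,h)$, where $\|M\|\le1$ and $h=O(1)$. Then $\xi^\top M\xi\approx k^{-1}\operatorname{tr}M$ and $h^\top\xi\approx0$.

To see this, condition on $(M,h)$ and diagonalize the symmetric part of $M$. The first error becomes $k^{-1}\sum_i\alpha_i(Z_i^2-1)$, with $|\alpha_i|\le1$ and $Z_i$ iid standard normal. Expanding its even moments gives the bound. The second error is $N(0,\|h\|^2/k)$.

**(G2)** $\|S\|=O(1)$. For RP this follows from $\mathbb P(\|S\|>1+\sqrt\gamma+t)\le\exp(-dt^2/2)$ for $t>0$ (Davidson and Szarek, 2001, Theorem II.13).

### A.2 The Scalar Equations

Put $e(\nu)=1-\phi\nu$. Put $\rho(\nu)=1$ for CL and $\rho(\nu)=\gamma-\nu$ for RP. On the compact interval $J=\{\nu\ge0: e(\nu)\ge0,\ \rho(\nu)\ge0\}$, define

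$$t_j(\nu)=\frac{s_je(\nu)\rho(\nu)}{\lambda+s_je(\nu)\rho(\nu)},\qquad F(\nu)=\nu-\frac1d\sum_{j=1}^dt_j(\nu).$$

Each $t_j$ is decreasing, so $F'\ge1$. Also $F(0)<0$, and $F>0$ at the right endpoint of $J$, where every $t_j$ vanishes. Hence $F$ has a unique zero $\eta$, which lies in the interior of $J$.

From now on, $e,\rho,t_j$ without an argument denote the values at $\eta$. Set $\kappa=\lambda/e$ and $\theta=\kappa/\rho$. Then

$$t_j=\frac{s_j}{s_j+\theta},\qquad \eta=I_{1,1}=I_{2,2}+\theta I_{1,2}. \tag{10}$$

Thus $\kappa$ solves (2) for CL, and $(e,\tau)=(e,\rho/\gamma)$ solves (3) for RP. Conversely, any positive solution of those equations gives a zero $I_{1,1}$ of $F$ in $J$. So these are the scalars of Section 3.

**Lemma 1.** *For both models,*

$$1+u=\dot\kappa,\qquad \omega'=\theta\dot\kappa-\kappa\dot\theta. \tag{11}$$

*Moreover, $1/e$ and $1/\rho$ are $O(1)$, as are the first and second derivatives of $e$ and $t_j$ with respect to $(\lambda,\phi,\gamma)$.*

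*Proof.* Since $\eta\le Le\rho$, we have $1=e+\phi\eta=O(e)$ and, for RP, $\gamma=\rho+\eta=O(\rho)$. The denominator of $t_j(\nu)$ is at least 1 on $J$. Hence the partial derivatives of $t_j(\nu)$ and $F(\nu)$ in $(\nu,\lambda,\phi,\gamma)$, up to order two, are $O(1)$. Implicit differentiation of $F(\eta)=0$ divides only by $F'\ge1$, which gives the derivative bounds.

Now take (11) as the definition of $u$ and $\omega'$. We check that they satisfy the equations of Section 3. Note that $\dot\eta=-I_{1,2}\dot\theta$. Differentiating $\kappa-\lambda=\phi\kappa\eta$ and using (10) gives

$$u=\phi\dot\kappa(I_{2,2}+\theta I_{1,2})-\phi\kappa I_{1,2}\dot\theta=\phi I_{2,2}(1+u)+\phi I_{1,2}\,\omega' .$$

For CL we have $\theta=\kappa$, so $\omega'=0$ and this is (2).

For RP, differentiating $\kappa=\theta(\gamma-\eta)$ gives $1+u=(\gamma-I_{2,2})\dot\theta$. Also $\omega'=\theta^2\dot\rho=\theta^2I_{1,2}\dot\theta$. Together these give the second equation of (4). The solution of (4) is unique, because its determinant as a linear system in $(1+u,\omega')$ is

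$$(e+\phi\theta I_{1,2})(\rho+\theta I_{1,2})-\phi\theta^2I_{1,2}^2>0.$$

Cramer's rule also gives $1+u>0$ and $\omega'>0$, so $u>0$ by (4). ∎

## B Deterministic Equivalents

Let $X$ have rows $x_i^\top$, and let $Y=(y_i)_{i\le n}$. Define

$$A=\frac{XS}{\sqrt{n\lambda}},\qquad G=(I+AA^\top)^{-1},\qquad \widetilde G=(I+A^\top A)^{-1}=I-A^\top GA .$$

The matrices $G$, $\widetilde G$ and $GA$ have norm at most 1. The normal equations for (1) give

$$\widehat w=HY,\qquad Y-X\widehat w=GY,\qquad\text{where } H=\frac{SA^\top G}{\sqrt{n\lambda}}. \tag{12}$$

The minimum in (1) equals $Y^\top GY/n$.

Let $\sqrt{ns_j}\,z_j$ be column $j$ of $X$, so that the $z_j$ are iid $N(0,I_n/n)$. Let $g_j^\top$ be $\sqrt{s_j/\lambda}$ times row $j$ of $S$. Then $z_j$ and $g_j$ are $O(1)$, and

$$A=\sum_{j=1}^dz_jg_j^\top .$$

For an $n\times n$ matrix $D$, write $\langle D\rangle=n^{-1}\operatorname{tr}D$.

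### B.1 Deleting a Feature

**Proposition 1.** *We have $G_{ii}\approx e$ for every $i$. For every $j$ and every deterministic diagonal matrix $D$ with $\|D\|\le1$,*

$$g_j^\top A^\top GDz_j\approx t_j\langle D\rangle,\qquad z_j^\top DGDz_j\approx e\big(\langle D^2\rangle-t_j\langle D\rangle^2\big). \tag{13}$$

*Proof.* Let $\hat\eta=d^{-1}\operatorname{tr}A^\top GA$, and put $\hat e=e(\hat\eta)$ and $\hat\rho=\rho(\hat\eta)$. Then $\hat e=\langle G\rangle$ and, for RP, $\hat\rho=d^{-1}\operatorname{tr}\widetilde G$. In particular $\hat\eta\in J$. We first prove the claims with $\hat\eta$ in place of $\eta$, and then show that $\hat\eta\approx\eta$.

**The diagonal of $G$.** For every orthogonal $U$, the matrix $UX$ has the law of $X$, so $UGU^\top$ has the law of $G$. Hence $G_{ii}-\hat e$ has the law of $\xi^\top G\xi/\|\xi\|^2-\hat e$, where $\xi\sim N(0,I_n/n)$ is independent of $G$. Dropping the denominator changes this by at most $|1-\|\xi\|^2|$. So (G1) gives $G_{ii}\approx\hat e$.

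**Three quadratic forms.** Write $z=z_j$, $g=g_j$ and $A_0=A-zg^\top$. Define $G_0$ and $\widetilde G_0$ from $A_0$ as above. By the resolvent identity, $G-G_0$ and $\widetilde G-\widetilde G_0$ have rank at most 2. They also have norm at most 1, so their traces against any matrix of norm at most 1 are bounded by 2. For $D',D''\in\{I,D\}$, we claim that

$$z^\top D'G_0D''z\approx\hat e\langle D'D''\rangle,\qquad z^\top D'G_0A_0g\approx0,\qquad g^\top\widetilde G_0g\approx s_j\hat\rho/\lambda. \tag{14}$$

Since $z$ is independent of $(A_0,g)$, the first two estimates follow from (G1), the trace bound and $G_{ii}\approx\hat e$. For RP, the third follows from (G1) and the trace bound, because $g\sim N(0,s_jI_m/(\lambda d))$ is independent of $A_0$. For CL it is an equality, because $A_0g=0$ and hence $\widetilde G_0g=g$.

**Two scalar equations.** Put

$$r=GDz,\qquad v=A^\top r,\qquad a=z^\top r,\qquad b=g^\top v.$$

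All four are $O(1)$, and the left sides of (13) are $b$ and $z^\top Dr$. The relations $r+Av=Dz$ and $v=A^\top r$ read

$$r+A_0v=Dz-bz,\qquad v=A_0^\top r+ag .$$

Therefore

$$r=G_0(Dz-bz)-aG_0A_0g,\qquad v=A_0^\top G_0(Dz-bz)+a\widetilde G_0g .$$

Take the inner products of $r$ with $z$ and $Dz$, and of $v$ with $g$. By (14),

$$a\approx\hat e\big(\langle D\rangle-b\big),\qquad b\approx a\,s_j\hat\rho/\lambda,\qquad z^\top Dr\approx\hat e\big(\langle D^2\rangle-b\langle D\rangle\big).$$

Substitute the first relation into the second and divide by $1+s_j\hat e\hat\rho/\lambda\ge1$. This gives $b\approx t_j(\hat\eta)\langle D\rangle$. Together with the third relation, it proves (13) with $\hat\eta$ in place of $\eta$.

**The fixed point.** Take $D=I$ and average over $j$:

$$\hat\eta=\frac1d\sum_jg_j^\top A^\top Gz_j\approx\frac1d\sum_jt_j(\hat\eta).$$

Thus $F(\hat\eta)\approx0$. Since $F'\ge1$ on $J$, we have $|\hat\eta-\eta|\le|F(\hat\eta)|$, so $\hat\eta\approx\eta$. The functions $e(\cdot)$ and $t_j(\cdot)$ have Lipschitz constants $O(1)$ on $J$, so we may replace $\hat\eta$ by $\eta$. ∎

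**Corollary 1.** *We have $\|\mathbb E\widehat w-\mu\|_\Sigma\approx0$, and the expected optimal value $f=\mathbb E\,Y^\top GY/n$ satisfies*

$$f\approx\bar f:=e\big(\bar\sigma^2+\theta\,\bar w^\top\Sigma T^{-1}\bar w\big).$$

*Proof.* Let $D_j$ be the diagonal matrix whose $i$th entry is $\sqrt{s_j}\,(w_{k(i)})_j$. Then $Y=\epsilon+\sqrt n\sum_jD_jz_j$, and

$$\langle D_j\rangle=\sqrt{s_j}\,\bar w_j,\qquad \langle D_j^2\rangle=s_j(\bar w_j^2+p_1p_2\delta_j^2),\qquad \sum_j\|D_j\|^2\le1 .$$

Insert this expression for $Y$ into $f$ and into the identity $\sqrt{s_j}\,\widehat w_j=g_j^\top A^\top GY/\sqrt n$ from (12). Terms linear in $\epsilon$ have mean zero.

Terms involving two different features $j\ne l$ also have mean zero. Indeed, change the sign of $z_l$ and, for RP, also that of $g_l$. This preserves the joint law and fixes $G$, $z_j$ and $Ag_j$, while reversing the sign of the term.

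Applying Proposition 1 to the remaining terms, with $D=D_j/\|D_j\|$ when $D_j\neq0$, gives

$$\sqrt{s_j}\,\mathbb E\widehat w_j=\mathbb E\,g_j^\top A^\top GD_jz_j=\sqrt{s_j}\,t_j\bar w_j+O\big(\|D_j\|n^{-1/2}\big),$$

$$f=\frac1n\sum_i\sigma_{k(i)}^2\mathbb EG_{ii}+\sum_j\mathbb E\,z_j^\top D_jGD_jz_j\approx e\Big(\bar\sigma^2+\sum_js_j(1-t_j)\bar w_j^2\Big). \tag{15}$$

Both claims now follow from $t_j=s_j/(s_j+\theta)$ and $\sum_j\|D_j\|^2\le1$. ∎

### B.2 Deleting a Sample

**Proposition 2.** $\ n^{-1}\mathbb E\|GY\|^2\approx e^2\big(\bar\sigma^2+\mathbb E\|\widehat w-\bar w\|_\Sigma^2\big)$.

*Proof.* Let $\widehat w^{(i)}$ be the estimator obtained by dropping the $i$th summand from (1), keeping the factor $1/n$. Comparing its objective with the value at $v=0$ and using (G2) gives

$$\|\widehat w^{(i)}\|\le\|S\|\,\|Y\|/\sqrt{n\lambda}=O(1).$$

Let $\ell_i=y_i-x_i^\top\widehat w^{(i)}$. Given $S$ and the other samples, $\ell_i$ is a centered Gaussian variable with variance $\sigma_{k(i)}^2+\|\widehat w^{(i)}-w_{k(i)}\|_\Sigma^2$. In particular $\ell_i=O(1)$.

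If we replace $y_i$ by $y_i-\ell_i$, the dropped summand vanishes at $\widehat w^{(i)}$. So $\widehat w^{(i)}$ is also the full estimator for the modified labels, and its $i$th residual is zero. Let $\mathbf 1_i$ be the $i$th basis vector. By (12),

$$(GY)_i=G_{ii}\ell_i\approx e\ell_i,\qquad \widehat w-\widehat w^{(i)}=\ell_iH\mathbf 1_i\approx0,$$

where we used Proposition 1 and $\|H\|\le\|S\|/\sqrt n$. It follows that

$$\mathbb E(GY)_i^2\approx e^2\,\mathbb E\ell_i^2\approx e^2\big(\sigma_{k(i)}^2+\mathbb E\|\widehat w-w_{k(i)}\|_\Sigma^2\big).$$

Average over $i$ and use the identity $\sum_kp_k\|w-w_k\|_\Sigma^2=\|w-\bar w\|_\Sigma^2+p_1p_2\|\delta\|_\Sigma^2$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 3

In a basis that does not depend on $\lambda$, the matrix $G$ is diagonal with entries $\lambda/(\lambda+\alpha)$. Here $\alpha\ge0$ runs over the eigenvalues of $XSS^\top X^\top/n$. Hence $G-\lambda\dot G=G^2$ and $\|\ddot G\|\le2$, so

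$$f-\lambda\dot f=n^{-1}\mathbb E\|GY\|^2,\qquad \ddot f=O(1).$$

By Corollary 1, $f-\bar f=O(n^{-1/2})$ on $[1,2]$. The second derivative of $\bar f$ is $O(1)$, by Lemma 1 and the last expression in (15). Taylor's formula with step $n^{-1/4}$ therefore shows that the derivative of $f-\bar f$ at $\lambda=1$ is $O(n^{-1/4})$. Since $1/e=O(1)$, Proposition 2 gives, at $\lambda=1$,

$$\bar\sigma^2+\mathbb E\|\widehat w-\bar w\|_\Sigma^2=e^{-2}\big(\bar f-\lambda\,\partial_\lambda\bar f\big)+O(n^{-1/4}). \tag{16}$$

To evaluate the right side, write $\bar f=\lambda Q/\kappa$, where $Q=\bar\sigma^2+\theta\,\bar w^\top\Sigma T^{-1}\bar w$. We have

$$Q=\bar\sigma^2+\bar w^\top(\theta^2\Sigma+\theta\Sigma^2)T^{-2}\bar w,\qquad \dot Q=\dot\theta\,\bar w^\top\Sigma^2T^{-2}\bar w .$$

Using $e=\lambda/\kappa$ and (11),

$$e^{-2}\big(\bar f-\lambda\,\partial_\lambda\bar f\big)=\dot\kappa Q-\kappa\dot Q=(1+u)\big(\bar\sigma^2+\theta^2\bar w^\top\Sigma T^{-2}\bar w\big)+\omega'\,\bar w^\top\Sigma^2T^{-2}\bar w. \tag{17}$$

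It remains to move the target from $\bar w$ to $w_1$. The difference $\|w-w_1\|_\Sigma^2-\|w-\bar w\|_\Sigma^2$ is affine in $w$, and $\mu-\bar w=-\theta T^{-1}\bar w$. So Corollary 1 gives

$$\mathbb E\|\widehat w-w_1\|_\Sigma^2-\mathbb E\|\widehat w-\bar w\|_\Sigma^2\approx\|\mu-w_1\|_\Sigma^2-\theta^2\bar w^\top\Sigma T^{-2}\bar w. \tag{18}$$

Combining (16)–(18) gives $\mathbb E\|\widehat w-w_1\|_\Sigma^2=\mathcal E+O(n^{-1/4})$. ∎

### C.2 Proof of Theorems 1 and 2

Return to the original scaling, apply Theorem 3 conditionally on $(w_1,\delta)$, and take expectations. We have $L^Cn^{-1/4}\to0$ and

$$\mathbb ER^2=\sigma_1^2+\sigma_2^2+2\operatorname{tr}\Gamma\Sigma+\operatorname{tr}\Delta\Sigma,$$

so $E_{test}\simeq\mathbb E\,\mathcal E$.

The vector $\bar w$ has covariance $\Gamma+p_2^2\Delta$, and $\mu-w_1=T^{-1}(p_2\Sigma\delta-\theta w_1)$. Therefore

$$
\begin{aligned}
\mathbb E\,\mathcal E={}&\theta^2\operatorname{tr}\Gamma\Sigma T^{-2}+p_2^2\operatorname{tr}\Delta\Sigma^3T^{-2}+u\big(\sigma^2+p_1p_2\operatorname{tr}\Delta\Sigma\big)\\
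&+\operatorname{tr}\big[(\Gamma+p_2^2\Delta)(u\theta^2\Sigma+\omega'\Sigma^2)T^{-2}\big].
\end{aligned}
$$

The terms containing $\Gamma$ sum to (5). The terms containing $\Delta$ sum to (9), which equals (7) because

$$p_2^2\theta^2I+p_1p_2T^2=p_1p_2^2\Sigma^2+p_2(p_1\Sigma+\theta I)^2 .$$

The remaining term is $\sigma^2u$. The two expressions in (6) agree because, by (4) and (10),

$$\phi\big(I_{2,2}+(\omega'-\theta u)I_{1,2}\big)=u-\phi u(I_{2,2}+\theta I_{1,2})=eu .$$

This proves Theorem 2. For CL, substitute $\theta=\kappa$, $\omega'=0$ and $1+u=(1-\operatorname{df}_2(\kappa)/n)^{-1}$ to obtain Theorem 1. ∎

**Remark 3** (Other readings of $\simeq$). Suppose $\lambda$ is fixed and $\|\Sigma\|$ is bounded. By (15), (17) and Lemma 1, the derivatives of $\mathcal E/R^2$ in $(\phi,\gamma,p_2)$ are bounded. These ratios may therefore be replaced by their limits in Theorems 1 and 2.

Suppose in addition that $\overline{\operatorname{tr}}\,\Sigma$ is bounded away from zero. By Lemma 1, $\theta$ is bounded above and away from zero, and so $u\ge\phi I_{2,2}$ is bounded away from zero. By (5), (6) and (9), $B+V+\zeta$ is then at least a constant multiple of $\mathbb ER^2$. Hence, unless $\mathbb ER^2=0$, the theorems also hold in the form $E_{test}/(B+V+\zeta)\to1$.
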